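# SHARP BOUNDS ON THE CONSTRAINT RELAXATION OF FDMA OVER WIRELESS FADING AD-HOC NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Ribeiro and Giannakis showed that optimal frequency-division multiple access (FDMA) networking over fading channels has no duality gap, and that relaxing its integer constraints loses nothing if the interference matrix is totally unimodular. We prove that this matrix is totally unimodular only for disjoint unions of stars, and we extend their theorem to every topology. We assume atomless fading, no minimum rates, and concave utilities and convex power costs that vanish at zero. The worst-case ratio of relaxed to true utility is then a parameter ρ of the connectivity graph. It satisfies √d/11 ≤ ρ ≤ min{2d, Δ + 1/2}, where d is the largest average degree of a subgraph and Δ is the maximum degree. The value Δ + 1/2 is attained for every even Δ, and both orders of growth in d occur. For concave capacity functions we also give an exact convex reformulation. Given a cluster tree of bounded width, it has polynomially many variables per tone and fading state. This covers trees, interval networks and networks of bounded treewidth.

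***Index Terms***— Wireless networking, cross-layer design, convex relaxation, integrality gap

## 1. INTRODUCTION

Joint design of rates, routes, powers and tone assignments in an ad-hoc network is a non-convex problem. For FDMA with a continuous fading distribution, Ribeiro and Giannakis [1, Theorem 1] proved two facts. The optimal utility $P$ equals the dual optimum $D$. If, moreover, the matrix $\mathbf A$ of interference constraints is totally unimodular, then $P$ equals the value $\tilde P$ obtained by allowing fractional tone assignments. The second fact is the one that yields a manageable convex program, because evaluating the dual function still requires solving an integer scheduling problem.

The first fact rests on Lyapunov's convexity theorem, as does the spectrum management result in [2]. It has since been extended to other physical layers [3] and to risk constraints [4]. These works do not compare $P$ with $\tilde P$. The closest results we know on that comparison concern induced matchings, an undirected analogue of FDMA schedules. Lin, Mestre and Vasiliev [5] placed the worst weighted integrality gap of the natural linear program between $\Delta-1$ and $\Delta$; see [6] for the unweighted case. Alon et al. [7] showed that every $d$-regular bipartite graph has a perfect matching whose induced submatchings contain only an $O(1/\sqrt d)$ fraction of its edges. Their bound for irregular graphs is weaker and depends on the number of vertices. Dvořák, Ossona de Mendez and Wu [8] used random choices with degree weights to find, in every graph of average degree $d$, a subdivision of a graph with fractional chromatic number $\Omega(d^{1/3})$.

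This paper removes the unimodularity hypothesis. We first show that it fails as soon as the network contains a triangle or a three-hop path. For an arbitrary graph we identify the worst-case ratio $\tilde P/P$, under the assumptions of Section 2.2. We find its exact maximum $\Delta+1/2$ for every even maximum degree $\Delta$. We also bound it on both sides by the density of the graph, with optimal exponents and with no dependence on regularity or network size. Finally, we replace $\mathbf A$ by a linear system for which the relaxation is exact on every network, and whose size is governed by the number of links that can cross a cut simultaneously.

## 2. PROBLEM FORMULATION

We use the model of [1]. Connectivity among $J$ terminals is described by a simple undirected graph $\mathcal G$ with a nonempty edge set $\mathcal E$. The neighbors of $i$ form the set $n(i)$, and $n[i]:=n(i)\cup\{i\}$. Each edge $\{i,j\}$ gives two directed links, $(i,j)$ and $(j,i)$. The set of links is $\mathcal L$ and its size is $L$. We write $\Delta$ for the maximum degree of $\mathcal G$, and $d$ for the largest average degree of a subgraph of $\mathcal G$.

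### 2.1. Frequency separation

For $\mathbf x\in\mathbb R_+^{\mathcal L}$ let $x_i^+:=\sum_{j\in n(i)}x_{ij}$ and $x_j^-:=\sum_{i\in n(j)}x_{ij}$ be the outgoing and incoming loads. The separation constraints [1, (7)–(9)] are

$$x_j^-\le 1\quad\text{for all } j,\tag{1}$$

$$x_j^-+x_j^+\le 1\quad\text{for all } j,\tag{2}$$

$$x_j^-+x_i^+-x_{ij}\le 1\quad\text{for all }(i,j)\in\mathcal L.\tag{3}$$

They are abbreviated as $\mathbf{Ax}\le\mathbf 1$. Two distinct links $(i,j)$ and $(i',j')$ appear in a common constraint exactly when

$$i'\in n[j]\quad\text{or}\quad i\in n[j'],\tag{4}$$

in which case we say that they *conflict*. A *schedule* is a set of links without conflicts, and we identify it with its indicator vector. Let $\mathcal A$ be the set of schedules and define

$$\mathcal S:=\operatorname{conv}\mathcal A,\qquad \mathcal Q:=\{\mathbf x\ge \mathbf 0:\mathbf{Ax}\le\mathbf 1\}.$$

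Then $\mathcal S\subseteq\mathcal Q$, and both sets are closed under decreasing coordinates toward zero. Every $\mathbf x\ge\mathbf 0$ whose loads $x_i^\pm$ are all at most $1/2$ belongs to $\mathcal Q$.

### 2.2. Link capacities and utilities

The gains $h_{ij}^f\ge0$ of all links, on a finite set of tones $f$, form a random vector $\mathbf h$. A *policy* is a measurable choice of assignments $\boldsymbol\alpha^f(\mathbf h)$ and powers $p_{ij}^f(\mathbf h)\in[0,p_{\max}]$. Given a capacity function $C\ge0$, its average capacities and powers are

$$\bar c_{ij}:=\mathrm E\Big[\sum_f\alpha_{ij}^f(\mathbf h)\,C\big(h_{ij}^fp_{ij}^f(\mathbf h)\big)\Big],\qquad \bar p_i:=\mathrm E\Big[\sum_{j,f}\alpha_{ij}^f(\mathbf h)\,p_{ij}^f(\mathbf h)\Big].\tag{5}$$

There are finitely many flows $k$, each with a destination. Flow $k$ is admitted at rate $a_i^k$ at each terminal $i$ other than its destination, and is routed at rate $r_{ij}^k$ on link $(i,j)$. Rates earn utilities $U_i^k$ and powers incur costs $V_i$. We use the following assumptions.

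- **(A1)** The distribution of $\mathbf h$ has no atoms. This holds if its cumulative distribution function is continuous.
- **(A2)** $C$ is nondecreasing, and $\mathrm E[C(h_{ij}^fp_{\max})]<\infty$ for all links and tones.
- **(A3)** The $U_i^k$ are concave and the $V_i$ are convex. All are continuous and vanish at zero, and no positive minimum rates are imposed.

Concavity of $C$ is not assumed unless stated.

## 3. OPTIMAL FDMA NETWORKING AND ITS RELAXATIONS

The problem of [1] is

$$P=\sup\ \sum_{i,k}U_i^k(a_i^k)-\sum_iV_i(p_i)\tag{6}$$

subject to

$$c_{ij}\le\bar c_{ij},\qquad p_i\ge\bar p_i,\tag{7}$$

$$a_i^k\le\sum_{j\in n(i)}\big(r_{ij}^k-r_{ji}^k\big),\qquad\sum_kr_{ij}^k\le c_{ij},\tag{8}$$

$$\boldsymbol\alpha^f(\mathbf h)\in\mathcal A.\tag{9}$$

The variables $a_i^k,r_{ij}^k,c_{ij},p_i$ also obey box constraints. They are nonnegative and have finite positive upper bounds, the bound on $p_i$ being $p_{\max i}$.

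### 3.1. Constraint relaxation

Replacing $\mathcal A$ by $\mathcal Q$ in (9) gives the relaxed value $\tilde P\ge P$. When $C$ is concave, the substitution $q_{ij}^f=\alpha_{ij}^fp_{ij}^f$ makes the relaxed problem convex [1, Sec. 3.1]. The same is true if $\mathcal A$ is replaced by any other polytope in $[0,1]^{\mathcal L}$.

We compare $\mathcal Q$ with $\mathcal S$ through

$$\rho(\mathcal G):=\min\{b\ge1:\mathcal Q\subseteq b\,\mathcal S\}.\tag{10}$$

This is the analogue, for (1)–(3), of the imperfection ratio of Gerke and McDiarmid [9]. For weights $\mathbf w\ge\mathbf 0$, let $\phi(\mathbf w)$ and $\tilde\phi(\mathbf w)$ be the maxima of $\mathbf w^T\mathbf x$ over $\mathcal A$ and over $\mathcal Q$, respectively. Since $\mathcal S$ is closed under decreasing coordinates, the separating hyperplane theorem gives

$$\rho(\mathcal G)=\max_{\mathbf w\ge\mathbf 0,\ \mathbf w\ne\mathbf 0}\ \tilde\phi(\mathbf w)/\phi(\mathbf w).\tag{11}$$

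### 3.2. Lagrangian relaxation

Attach nonnegative multipliers to (7) and (8), and take the supremum of the Lagrangian subject to (9) and the boxes. The infimum over the multipliers is the dual value $D$. The same construction with $\mathcal Q$ in place of $\mathcal A$ gives $\tilde D$.

Fading removes the duality gap because it can imitate time sharing. We need this standard fact in the following form. All proofs are in Section 6.

**Proposition 1** *Assume (A1) and (A2). For every policy with assignments in $\mathcal S$, there is a policy with assignments in $\mathcal A$ that has the same averages (5).*

## 4. OPTIMALITY AND SUBOPTIMALITY OF CONSTRAINT RELAXATION

Proposition 1 shows that fading closes the gap between $\mathcal A$ and $\mathcal S$. We now show that it does not close the gap between $\mathcal S$ and $\mathcal Q$, even in a very simple setting. A *Rayleigh sum-rate instance* has:

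- one tone, with $C(u)=\log_2(1+u)$;
- independent exponential gains $h_{ij}$, whose means may differ between links;
- one flow per destination, with $U_i^k(a)=a$ and $V_i=0$;
- $p_{\max}=p_{\max i}=1$, with the remaining upper bounds large enough to be inactive.

**Theorem 1** *Assume (A1)–(A3). For every graph $\mathcal G$,*

$$P=D\ \le\ \tilde D=\tilde P\ \le\ \rho(\mathcal G)\,P.\tag{12}$$

*The factor is best possible for each $\mathcal G$: the supremum of $\tilde P/P$ over the Rayleigh sum-rate instances on $\mathcal G$ equals $\rho(\mathcal G)$. If $\rho(\mathcal G)>1$, then $\tilde P>P$ in every one of these instances.*

The equality $P=D$ is due to [1], [3]. When $\mathbf A$ is totally unimodular we have $\rho=1$, and (12) reduces to the second assertion of [1, Theorem 1]. Our main result determines how large $\rho$ is on all other networks.

**Theorem 2** *Every graph $\mathcal G$ satisfies*

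$$\frac{\sqrt d}{11}\ \le\ \rho(\mathcal G)\ \le\ \min\Big\{2d,\ \Delta+\frac12\Big\}.\tag{13}$$

*Furthermore:*

*(i) The following are equivalent: $\rho(\mathcal G)=1$; $\mathbf A$ is totally unimodular; every component of $\mathcal G$ is a star or an isolated terminal. In all other cases $\rho(\mathcal G)\ge3/2$.*

*(ii) For every even $\Delta\ge2$ there is a $\Delta$-regular graph with $\rho=\Delta+1/2$.*

*(iii) For every integer $d\ge1$, the $d$-dimensional hypercube has $\rho\le11\sqrt d$.*

Parts (ii) and (iii) show that neither exponent of $d$ in (13) can be improved. The relaxation has a bounded worst-case ratio on a family of networks if and only if $d$ is bounded on that family. For instance, planar networks have $d<6$, so under (A1)–(A3) they satisfy $\tilde P\le12P$ whatever their size and degrees. The upper bound is constructive: its proof writes $\mathbf x/\min\{2d,\Delta+1/2\}$ as a mixture of at most $L+1$ schedules, in polynomial time, for any $\mathbf x\in\mathcal Q$.

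One may ask whether a different method can exploit fading to do much better on all networks. Scheduling is known to be hard to approximate for deterministic channels [10], and this hardness persists.

**Corollary 1** *For every $\epsilon>0$, it is NP-hard to approximate $P$ within a factor $J^{1-\epsilon}$ on Rayleigh sum-rate instances whose mean gains are given in binary.*

Exactness can nevertheless be recovered far beyond stars if the constraints are changed. A *cluster tree* is a rooted binary tree whose leaves are the terminals. We identify each node with the set $W$ of terminals below it, called a cluster. The *width* $\omega$ is the largest size of a schedule all of whose links go from some cluster $W$ to its complement. This is the maximum induced matching width of the tree, introduced in [11].

**Theorem 3** *Assume (A1) and (A2), and let a cluster tree of width $\omega$ be given. In time $J^{O(\omega)}$ one can construct a system of linear equations in at most $J(L+1)^{8\omega}$ nonnegative variables, and a linear map taking its solution set onto $\mathcal S$. Using this system in place of (9), for each tone and fading state, gives a problem whose value is exactly $P$. That problem is convex if $C$ and the $U_i^k$ are concave and the $V_i$ are convex.*

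Forests and interval graphs have cluster trees of width at most 1, and circular-arc graphs have cluster trees of width at most 2. For graphs of treewidth $t$, width $t+1$ suffices [11], [12]. The graphs used to prove Theorem 2(ii) are circular-arc graphs. Thus the networks on which (1)–(3) perform worst still have an exact description of polynomial size.

Theorem 3 remains valid with minimum rate requirements. Its proof adapts the neighborhood classes of [13] and the passage from dynamic programs to linear programs in [14], [15]. It bounds the size of the formulation per fading state and does not address the cost of evaluating expectations.

## 5. CONCLUSIONS

We considered three questions about FDMA networking under atomless fading: i) when is the constraint relaxation always exact, ii) how far off can it be otherwise, and iii) what can replace it. It is always exact precisely on unions of stars. Under (A1)–(A3), its worst-case ratio lies between $\sqrt d/11$ and $\min\{2d,\Delta+1/2\}$. Networks with a cluster tree of bounded width admit an exact replacement of polynomial size per fading state.

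We have not optimized the constants multiplying $\sqrt d$ and $d$. For odd $\Delta\ge3$, our results place the worst ratio among graphs of degree at most $\Delta$ in $[\Delta-1/2,\Delta+1/2]$, but do not determine it.

## 6. PROOFS

### 6.1. Proof of Proposition 1

We use the Dvoretzky–Wald–Wolfowitz form of Lyapunov's theorem [16]. Given finitely many finite atomless measures $\mu$, and measurable functions $\theta_1,\dots,\theta_N\ge0$ that sum to one, there is a measurable partition $B_1,\dots,B_N$ with $\mu(B_m)=\int\theta_m\,d\mu$ for all $m$ and all $\mu$.

Fix a tone $f$. Barycentric coordinates in a triangulation of $\mathcal S$ with vertices in $\mathcal A$ give measurable convex weights with $\boldsymbol\alpha^f(\mathbf h)=\sum_{\mathbf s\in\mathcal A}\theta_{\mathbf s}(\mathbf h)\,\mathbf s$. Apply the theorem to the measures that have densities $C(h_{ij}^fp_{ij}^f(\mathbf h))$ and $p_{ij}^f(\mathbf h)$ with respect to the law of $\mathbf h$. These are finite and atomless by (A1) and (A2). Using schedule $\mathbf s$ on $B_{\mathbf s}$, with unchanged powers, preserves the contribution of tone $f$ to (5). Repeat for every tone. ∎

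### 6.2. Proof of Theorem 1 and Corollary 1

*The equalities.* We include the argument of [1], [3] in a form that does not need strict feasibility. Let $\mathcal Z$ be the set of vectors $(\bar{\mathbf c},\bar{\mathbf p})$ generated by policies with assignments in $\mathcal A$. It is bounded and contains the origin. It is also convex, because the theorem above with constant weights lets us splice two policies.

The Lagrangian is continuous and concave on the product of the boxes and the closure of $\mathcal Z$, which is compact and convex. It is affine in the multipliers. By the minimax theorem, $D$ is the objective value of some point $(\mathbf a,\mathbf r,\mathbf c,\mathbf p)$ that satisfies (7), (8) and the boxes, with $(\bar{\mathbf c},\bar{\mathbf p})$ in the closure of $\mathcal Z$.

For $0<\epsilon<1$, choose $(\bar{\mathbf c}',\bar{\mathbf p}')\in\mathcal Z$ with $\bar c'_{ij}\ge(1-\epsilon)c_{ij}$ and $\bar p'_i\le p_i+\epsilon p_{\max i}$. The vector $(1-\epsilon)(\bar{\mathbf c}',\bar{\mathbf p}')$ lies in $\mathcal Z$. It makes the variables $(1-\epsilon)^2(\mathbf a,\mathbf r,\mathbf c)$ and the powers $(1-\epsilon)p_i+\epsilon p_{\max i}$ feasible. Letting $\epsilon\to0$ gives $P\ge D$, and weak duality gives equality. The same proof with $\mathcal Q$ gives $\tilde P=\tilde D$.

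*The upper bound.* Take a feasible point of the relaxed problem. Divide the assignments and the variables $a_i^k,r_{ij}^k,c_{ij},p_i$ by $\rho$, keeping the instantaneous powers. Constraints (7), (8) and the boxes still hold, and the assignments now lie in $\mathcal S$. Proposition 1 turns this into a feasible point of (6). By (A3), $U_i^k(a/\rho)\ge U_i^k(a)/\rho$ and $V_i(p/\rho)\le V_i(p)/\rho$. Hence $P\ge\tilde P/\rho$.

*Sharpness.* In a Rayleigh sum-rate instance, (8) gives $\sum a_i^k\le\sum r_{ij}^k\le\sum c_{ij}$. Equality is achieved by sending only one-hop traffic. Full power is feasible because $x_i^+\le1$ on $\mathcal Q$. With $\gamma_{ij}:=\log_2(1+h_{ij})$, it follows that

$$P=\mathrm E[\phi(\boldsymbol\gamma)],\qquad\tilde P=\mathrm E[\tilde\phi(\boldsymbol\gamma)].\tag{14}$$

If $\rho>1$, then by (11) and continuity $\tilde\phi>\phi$ on a nonempty open subset of the positive orthant. The vector $\boldsymbol\gamma$ has positive density there, so $\tilde P>P$.

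Now fix $\mathbf w\ge\mathbf 0$ and $\tau>0$. Let $h_{ij}=2^{\tau w_{ij}}g_{ij}$, where the $g_{ij}$ are independent exponentials of mean one. Then

$$\log_2g_{ij}\le\gamma_{ij}-\tau w_{ij}\le\log_2(1+g_{ij}).$$

Since $\mathrm E|\ln g_{ij}|\le2$ and $\mathrm E\ln(1+g_{ij})\le1$, we get $\mathrm E|\gamma_{ij}-\tau w_{ij}|\le5$. Both $\phi$ and $\tilde\phi$ are 1-Lipschitz in the $\ell_1$ norm, so

$$|P-\tau\phi(\mathbf w)|\le5L,\qquad|\tilde P-\tau\tilde\phi(\mathbf w)|\le5L.\tag{15}$$

Choose $\mathbf w$ attaining (11) and let $\tau\to\infty$. Then $\tilde P/P\to\rho$. ∎

*Corollary 1.* Given a graph $H$ on $N$ vertices, create two terminals $v$ and $v'$ for each vertex $v$. Join $u$ to $v'$ when $u=v$ or $uv$ is an edge of $H$. Put weight one on the links $(v,v')$ and zero elsewhere. By (4), $\phi(\mathbf w)$ is the independence number of $H$.

With $\tau=10L$ the mean gains have $O(L)$ bits, and (15) gives $\phi(\mathbf w)/2\le P/\tau\le3\phi(\mathbf w)/2$. Approximating the independence number within $N^{1-\epsilon}$ is NP-hard for every $\epsilon>0$ [17]. Since $J=2N$, the claim follows. ∎

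### 6.3. The upper bounds in Theorem 2

Write $\ell\sim\ell'$ if the links $\ell$ and $\ell'$ conflict or coincide. Define

$$K(\mathbf x):=\sum_{\ell}x_\ell\sum_{\ell'\sim\ell}x_{\ell'}.$$

The next lemma is a form of the fractional local ratio argument [18], which is also the method of [5].

**Lemma 1** *If $K(\mathbf x)\le b\|\mathbf x\|_1$ for all $\mathbf x\in\mathcal Q$, then $\mathcal Q\subseteq b\,\mathcal S$.*

*Proof.* By averaging, every nonzero $\mathbf x\in\mathcal Q$ has a link $\ell$ in its support with $\sum_{\ell'\sim\ell}x_{\ell'}\le b$. Set that coordinate to zero, which keeps the vector in $\mathcal Q$, and repeat until nothing is left.

Now process the links in reverse order. Give link $\ell$ the leftmost subset of $[0,b)$ of length $x_\ell$ that avoids the sets already given to links conflicting with it. Those sets have total length at most $b-x_\ell$, so this is possible. The links whose sets contain a given point form a schedule, and a uniformly random point gives a schedule with mean $\mathbf x/b$. Each link creates at most one new breakpoint, so at most $L+1$ schedules occur. ∎

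Fix $\mathbf x\in\mathcal Q$ and put $y_i:=x_i^++x_i^-$. Then $y_i\le1$ and $\sum_iy_i=2\|\mathbf x\|_1$.

*The bound $2d$.* If $\ell\sim\ell'$, then some end of $\ell$ is a neighbor of some end of $\ell'$. Therefore

$$K(\mathbf x)\le2\sum_{\{i,j\}\in\mathcal E}y_iy_j\le2\sum_{\{i,j\}\in\mathcal E}\min\{y_i,y_j\}.$$

The last sum is the integral, over $\theta\in[0,1]$, of the number of edges inside $\{i:y_i>\theta\}$. That number is at most $\frac d2|\{i:y_i>\theta\}|$. Hence $K(\mathbf x)\le d\sum_iy_i=2d\|\mathbf x\|_1$.

*The bound $\Delta+1/2$.* We apply inclusion–exclusion to the two conditions in (4), giving the ordered pair $(\ell,\ell')$ weight $x_\ell x_{\ell'}$. The pairs satisfying either one fixed condition have total weight

$$\sum_ix_i^+x_i^-+\sum_{(i,j)\in\mathcal L}x_i^+x_j^-.$$

Both conditions hold when the links share their transmitter or their receiver. These pairs have total weight $\sum_i(x_i^+)^2+\sum_i(x_i^-)^2-\sum_{(i,j)}x_{ij}^2$. Both also hold when one link is the reverse of the other. These are different pairs, of total weight $\sum_{(i,j)}x_{ij}x_{ji}$. Subtracting these two weights gives

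$$K(\mathbf x)\le\sum_{\{i,j\}\in\mathcal E}\Big[2x_i^+x_j^-+2x_j^+x_i^-+(x_{ij}-x_{ji})^2\Big]-\sum_i(x_i^+-x_i^-)^2.\tag{16}$$

For an edge $\{i,j\}$ define

$$u:=x_i^++x_j^-,\qquad u':=x_j^++x_i^-,\qquad z:=x_{ij}-x_{ji}.$$

We have $x_i^+-x_i^-=\sum_{j\in n(i)}(x_{ij}-x_{ji})$, and $u-u'=(x_i^+-x_i^-)-(x_j^+-x_j^-)$. So the last sum in (16) equals $\sum_{\{i,j\}}z(u-u')$. Also $2x_i^+x_j^-\le u^2/2$ and $2x_j^+x_i^-\le u'^2/2$. Thus each edge contributes at most

$$\frac{u^2+u'^2}2-z(u-u')+z^2=\frac{s^2+(v-v')^2}4,\tag{17}$$

where

$$s:=u+u'=y_i+y_j,\qquad v:=u-2x_{ij},\qquad v':=u'-2x_{ji}.$$

By (2), $0\le s\le2$. We have $v\ge0$ because $x_{ij}$ is a term of both $x_i^+$ and $x_j^-$. We have $v\le1$ by (3), and clearly $v\le s$. The same bounds hold for $v'$. Since $2\min\{1,s\}\le s(3-s)$ on $[0,2]$,

$$(v-v')^2\le|v-v'|=2\max\{v,v'\}-(v+v')\le s(3-s)-s+2(x_{ij}+x_{ji}).$$

So (17) is at most $(y_i+y_j+x_{ij}+x_{ji})/2$. Summing over the edges,

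$$K(\mathbf x)\le\frac12\sum_i|n(i)|\,y_i+\frac12\|\mathbf x\|_1\le\Big(\Delta+\frac12\Big)\|\mathbf x\|_1.$$

Lemma 1 now gives both upper bounds. ∎

### 6.4. The lower bound in Theorem 2

As in [8], we combine random choices with degree weights. To handle irregular graphs without losing in the exponent, we take a weighted union bound over each prefix of the degree ordering.

Let $H$ be a subgraph of average degree $d$, with $N$ vertices. By maximality of $d$ it has no isolated vertex. Label its vertices $1,\dots,N$ so that their degrees in $H$ satisfy $d_1\ge\dots\ge d_N\ge1$, and put $d_{N+1}:=0$. In this subsection, neighbors are taken in $H$.

Each vertex $i$ independently picks a uniformly random neighbor $v_i$. Give link $(i,v_i)$ weight $d_i$ if $v_i>i$. Give all other links of $\mathcal G$ weight zero.

*The relaxed value is large.* For every $j$ that is picked by some $i<j$, set $x_{ij}=1/2$ for the smallest such $i$. All loads are at most $1/2$, so $\mathbf x\in\mathcal Q$.

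Suppose $j$ has $m_j$ neighbors smaller than $j$. Each has degree at least $d_j$. If $i$ is the $t$-th smallest of them, then $(i,j)$ is selected with probability at least $d_i^{-1}(1-1/d_j)^{t-1}$. Using $m_j\le d_j$ and $\sum_jm_j=dN/2$,

$$\mathrm E[\tilde\phi(\mathbf w)]\ge\frac12\sum_jd_j\Big[1-\Big(1-\frac1{d_j}\Big)^{m_j}\Big]\ge\frac{1-e^{-1}}2\sum_jm_j=\frac{1-e^{-1}}4\,dN.\tag{18}$$

*Every schedule has small weight.* Call $T\subseteq\{1,\dots,N\}$ *admissible* if, for each $i\in T$, the vertex $v_i$ is not a neighbor of any member of $T$ smaller than $i$. By (4), the transmitters of the positive-weight links of a schedule form an admissible set. Hence $\phi(\mathbf w)$ is at most the maximum of $\sum_{i\in T}d_i$ over admissible $T$.

For $i\in T$, let $\pi_i(T)$ be the fraction of the neighbors of $i$ that are not neighbors of any smaller member of $T$. This number is not random, and

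$$\Pr[T\text{ admissible}]=\prod_{i\in T}\pi_i(T),\qquad\sum_{i\in T}d_i\pi_i(T)\le N.\tag{19}$$

The identity follows from independence. The inequality holds because each vertex is counted only for its smallest neighbor in $T$.

For $q>0$ and $1\le m\le N$ define

$$Z_m:=\sum_{\substack{T\subseteq\{1,\dots,m\}\\ T\text{ admissible}}}\ \prod_{i\in T}\frac q{\pi_i(T)}.$$

Admissible sets have all $\pi_i(T)>0$, and the empty set contributes 1. By (19), $\mathrm E[Z_m]\le(1+q)^m$. Jensen's inequality then gives $\mathrm E[\ln Z_m]\le qm$.

If $T$ is admissible, so is $T\cap\{1,\dots,m\}$, with the same numbers $\pi_i$. Therefore

$$\sum_{i\in T}d_i\ln\frac q{\pi_i(T)}=\sum_{m=1}^N(d_m-d_{m+1})\sum_{\substack{i\in T\\ i\le m}}\ln\frac q{\pi_i(T)}\le\sum_{m=1}^N(d_m-d_{m+1})\ln Z_m.$$

The right side does not depend on $T$, and its mean is at most $q\sum_md_m=qdN$. By $\ln t\ge2-e/t$ and (19), the left side is at least $2\sum_{i\in T}d_i-eN/q$. Maximize over $T$, take expectations, and set $q=\sqrt{e/d}$. This yields

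$$\mathrm E[\phi(\mathbf w)]\le\tfrac12\big(eN/q+qdN\big)=\sqrt{ed}\,N.\tag{20}$$

Since $\tilde\phi(\mathbf w)\le\rho\,\phi(\mathbf w)$ for every outcome, (18) and (20) give

$$\rho\ge\frac{1-e^{-1}}{4\sqrt e}\,\sqrt d>\frac{\sqrt d}{11}.\qquad∎$$

### 6.5. Parts (i)–(iii) of Theorem 2

*Part (i).* In a star, each row of $\mathbf A$ is the indicator of one of the following sets: all links, all links into the center, all links out of the center, a single link, or the two links on one edge. The first four types form a laminar family, meaning that any two of its sets are nested or disjoint. The fifth type forms another laminar family. The incidence matrix of a union of two laminar families is totally unimodular [19]. For a disjoint union of stars, $\mathbf A$ is block diagonal with such blocks, so it is totally unimodular. Total unimodularity makes the vertices of $\mathcal Q$ integral [19], and hence $\rho=1$.

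Any other graph contains a triangle or a path with three edges. In either case it has links $(i,j),(j,k),(k,l)$ on three distinct edges, where $l=i$ is allowed. These links conflict pairwise by (4). Assigning $1/2$ to each keeps all loads at most $1/2$, so it gives a point of $\mathcal Q$. With unit weights on the three links, (11) gives $\rho\ge3/2$.

*Part (ii).* Let $\Delta=2m$. Arrange $J=4m+1$ terminals on a ring, and join those at cyclic distance at most $m$. This graph is $\Delta$-regular. Assign $1/2$ to each of the $J$ links $(i,i+m)$. All loads equal $1/2$, so this is a point of $\mathcal Q$.

Given two distinct terminals, we can name them $i$ and $i'$ so that $i'-i\in\{1,\dots,2m\}$ modulo $J$. Then $i'\in n[i+m]$, so their links conflict. A schedule thus contains at most one of the $J$ links, and $\rho\ge J/2=\Delta+1/2$. The upper bound in (13) gives equality.

*Part (iii).* The hypercube on $\{0,1\}^d$ is bipartite. By (2) and the integrality of the bipartite matching polytope [19], every point of $\mathcal Q$ is a mixture of sets $M$ of links with pairwise disjoint ends. It suffices to find, for each such $M$, a random schedule that contains every link of $M$ with probability at least $1/(11\sqrt d)$.

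Form a set $I$ by including each coordinate independently with probability $q:=1/\sqrt{3d}$. Independently, draw uniform bits $b_1,\dots,b_d$ and $\beta$. Write $i_u$ for coordinate $u$ of terminal $i$. A link $(i,j)\in M$ that flips coordinate $u$ is a *candidate* if

$$u\in I,\qquad i_u=b_u,\qquad\sum_{t\notin I}i_t\equiv\beta\pmod 2.$$

This event has probability $q/4$. Conditioning on it does not change the joint law of the bits $b_t$ and the events $\{t\in I\}$ for $t\ne u$. Both ends of a candidate have parity $\beta$ outside $I$.

Condition on $(i,j)$ being a candidate. Let $(i',j')\in M$ conflict with it and flip coordinate $u'$. Suppose $i'\in n(j)$; the case $i\in n(j')$ is symmetric. Let $t$ be the coordinate in which $i'$ and $j$ differ. Since the four ends are distinct, $t\notin\{u,u'\}$.

- If $u'=u$, then $i'_u=j_u\ne b_u$, so $(i',j')$ is not a candidate.
- If $u'\ne u$, it can be a candidate only if $u'\in I$, $b_{u'}=i'_{u'}$ and $t\in I$. The last condition is needed for $i'$ and $j$ to have the same parity outside $I$. These three events have joint probability $q^2/2$.

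At most $2d$ links of $M$ conflict with $(i,j)$. Keep the candidates that conflict with no other candidate. They form a schedule, which contains $(i,j)$ with probability at least

$$\frac q4\,(1-dq^2)=\frac1{6\sqrt{3d}}>\frac1{11\sqrt d}.\qquad∎$$

### 6.6. Proof of Theorem 3

For a schedule $\mathbf s$ and a cluster $W$, let $\mathbf s[W]$ be the links of $\mathbf s$ with both ends in $W$. The *trace* of $\mathbf s$ at $W$ consists of three sets:

- $X_W$, the links of $\mathbf s$ with exactly one end in $W$;
- $T_W$, the terminals outside $W$ that are neighbors of a transmitter of $\mathbf s[W]$;
- $R_W$, the terminals outside $W$ that are neighbors of a receiver of $\mathbf s[W]$.

The trace depends only on the links that touch $W$. If $W$ has children $W_1$ and $W_2$, the traces at the children determine the trace at $W$. Indeed, $X_W$ is the symmetric difference of $X_{W_1}$ and $X_{W_2}$, while $\mathbf s[W]$ consists of $\mathbf s[W_1]$, $\mathbf s[W_2]$ and $X_{W_1}\cap X_{W_2}$. Let $\Pi_W$ be the set of pairs of traces at $(W_1,W_2)$ that arise from schedules.

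*Counting.* By (4), reversing all links of a schedule gives a schedule. Hence $|X_W|\le2\omega$.

Take a minimal set of transmitters of $\mathbf s[W]$ whose neighborhoods cover $T_W$. Each member has a neighbor outside $W$ that is adjacent to no other member. The links from the members to these neighbors form a schedule, so the set has at most $\omega$ members. The same argument applies to $R_W$.

Thus at most $4\omega$ links of $\mathbf s$ determine its trace at a cluster, in the sense that every subset of $\mathbf s$ containing them has the same trace. Every pair in $\Pi_W$ therefore arises from a schedule with at most $8\omega$ links. So $|\Pi_W|\le(L+1)^{8\omega}$, and $\Pi_W$ can be listed by enumeration.

*Exchange.* Suppose $\mathbf s$ and $\mathbf s'$ have the same trace at $W$. We claim that replacing $\mathbf s[W]$ by $\mathbf s'[W]$ in $\mathbf s$ gives a schedule. Two links that both touch $W$ lie in $\mathbf s'$. Two links neither of which is inside $W$ lie in $\mathbf s$. In the remaining case, one link is in $\mathbf s'[W]$ and the other is a link of $\mathbf s$ with both ends outside $W$. A conflict would put the receiver of the second link in $T_W$ or its transmitter in $R_W$. This is impossible because $\mathbf s$ is a schedule with the same trace.

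*The linear system.* For each of the $J-1$ non-leaf clusters $W$, introduce a probability vector $\mathbf y_W$ on $\Pi_W$. For each non-leaf cluster $W$ other than the root, require that $\mathbf y_W$ and the vector of its parent induce the same distribution on traces at $W$. For a link $(i,j)$, let $W$ be the smallest cluster containing both ends, and define $\alpha_{ij}$ as the probability under $\mathbf y_W$ that $(i,j)\in X_{W_1}$. All these relations are linear.

Each schedule gives a solution made of point masses, so the image of the solution set contains $\mathcal S$.

Conversely, take any solution. Sample a pair at the root, and then sample a pair at each lower cluster conditionally on the trace already chosen there. This gives a random family of pairs that agree on shared traces and have marginals $\mathbf y_W$.

We show by induction that, for each $W$, one schedule realizes the pairs chosen at $W$ and at all clusters below it. Start with a schedule $\mathbf s$ that realizes the pair at $W$. If $W_1$ is not a leaf, the induction hypothesis gives a schedule $\mathbf s_1$ for $W_1$, and it has the same trace at $W_1$ as $\mathbf s$. Replace $\mathbf s[W_1]$ by $\mathbf s_1[W_1]$. The result is a schedule. It agrees with $\mathbf s_1$ on the links touching $W_1$, and with $\mathbf s$ on the links touching $W_2$. Doing the same for $W_2$ completes the induction.

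At the root we obtain a random schedule with mean $\boldsymbol\alpha$. Hence the image of the solution set is exactly $\mathcal S$. By Proposition 1, replacing $\mathcal A$ by $\mathcal S$ in (9) leaves the feasible values of $(\mathbf a,\mathbf r,\mathbf c,\mathbf p)$ unchanged, so the value is $P$. Convexity follows from the substitution in Section 3.1. ∎

## 7. REFERENCES

[1] A. Ribeiro and G. B. Giannakis, "Optimal FDMA over wireless fading mobile ad-hoc networks," in *Proc. IEEE ICASSP*, 2008.

[2] Z.-Q. Luo and S. Zhang, "Dynamic spectrum management: Complexity and duality," *IEEE J. Sel. Topics Signal Process.*, vol. 2, no. 1, 2008.

[3] A. Ribeiro and G. B. Giannakis, "Separation principles in wireless networking," *IEEE Trans. Inf. Theory*, vol. 56, no. 9, 2010.

[4] D. Kalogerias and S. Pougkakiotis, "Strong duality in risk-constrained nonconvex functional programming," arXiv:2206.11948.

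[5] M. C. Lin, J. Mestre, and S. Vasiliev, "Approximating weighted induced matchings," *Discrete Appl. Math.*, vol. 243, pp. 304–310, 2018.

[6] J. Baste, M. Fürst, and D. Rautenbach, "Linear programming based approximation for unweighted induced matchings — breaking the Δ barrier," arXiv:1812.05930.

[7] N. Alon et al., "A graph-theoretic approach to multitasking," in *Advances in Neural Information Processing Systems*, 2017.

[8] Z. Dvořák, P. Ossona de Mendez, and H. Wu, "1-subdivisions, the fractional chromatic number and the Hall ratio," arXiv:1812.07327.

[9] S. Gerke and C. McDiarmid, "Graph imperfection. I," *J. Combin. Theory Ser. B*, vol. 83, 2001.

[10] G. Sharma, R. R. Mazumdar, and N. B. Shroff, "On the complexity of scheduling in wireless networks," in *Proc. ACM MobiCom*, 2006.

[11] M. Vatshelle, *New Width Parameters of Graphs*, Ph.D. thesis, Univ. of Bergen, 2012.

[12] R. Belmonte and M. Vatshelle, "Graph classes with structured neighborhoods and algorithmic applications," *Theoret. Comput. Sci.*, vol. 511, 2013.

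[13] B.-M. Bui-Xuan, J. A. Telle, and M. Vatshelle, "Fast dynamic programming for locally checkable vertex subset and vertex partitioning problems," *Theoret. Comput. Sci.*, vol. 511, 2013.

[14] R. K. Martin, R. L. Rardin, and B. A. Campbell, "Polyhedral characterization of discrete dynamic programming," *Oper. Res.*, vol. 38, no. 1, 1990.

[15] P. Kolman, M. Koutecký, and H. R. Tiwary, "Extension complexity, MSO logic, and treewidth," arXiv:1507.04907.

[16] A. Dvoretzky, A. Wald, and J. Wolfowitz, "Relations among certain ranges of vector measures," *Pacific J. Math.*, vol. 1, 1951.

[17] D. Zuckerman, "Linear degree extractors and the inapproximability of max clique and chromatic number," *Theory of Computing*, vol. 3, 2007.

[18] R. Bar-Yehuda, M. M. Halldórsson, J. Naor, H. Shachnai, and I. Shapira, "Scheduling split intervals," *SIAM J. Comput.*, vol. 36, no. 1, 2006.

[19] A. Schrijver, *Combinatorial Optimization: Polyhedra and Efficiency*, Springer, 2003.
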